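# Weighted Inclusion Dependencies with Disjoint Independence Atoms: Implication Is EXPTIME-Complete over the Tropical Semiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint implication problem for weighted inclusion dependencies of arbitrary arity and independence atoms between disjoint tuples. Teams are finite, and their weights come from a semiring that is positive, commutative, multiplicatively cancellative, and totally ordered with least element 0. We show that these semirings give exactly three implication relations. One belongs to the Boolean semiring, one to the additively cancellative semirings, and one to all the others, including the tropical and Viterbi semirings. The third relation is characterized by a linear cancellation rule. It has no complete axiomatization by rules with a bounded number of premises. It is EXPTIME-complete, whereas the other two are in PSPACE.

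## 1 Introduction

Inclusion and independence are basic constraints in both databases and probability theory. Each has a simple implication theory. Three rules axiomatize inclusion dependencies (INDs) over relations [2], and adding symmetry gives the theory for distributions [10]. Four rules axiomatize independence atoms (IAs) [5].

Semiring annotations [6] and the corresponding $K$-teams [1] interpret these atoms in many settings at once. For instance, weights in the tropical semiring are costs. An IND then compares the least costs at which values are attained, and an IA says that least costs add up.

Hirvonen [11] showed that several relational axiomatizations remain complete over idempotent semirings, under natural assumptions on order and multiplication. This holds for INDs alone, and for IAs together with unary INDs and unary functional dependencies. Hence these classes do not distinguish the tropical semiring from the Boolean one. For INDs alone, Hannula, Ismikhanov and Virtema [8] obtained a dichotomy over naturally ordered positive monoids.

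Over ordinary relations one can also combine IAs with INDs of *arbitrary* arity. Hannula, Kontinen and Link [9] proved that this class is finitely axiomatizable and PSPACE-complete. We ask whether its implication problem can distinguish idempotent semirings from one another, and how many different implication problems it has. We have not found this question in the literature.

We answer it for IAs between disjoint tuples, over all semirings that meet the assumptions made in [11] for these two kinds of atoms. Such semirings are called *admissible* below. There are exactly three implication relations (Theorem 9), listed in Table 1. Our main results concern the third. It consists of the implications valid over every admissible semiring. It has no finite axiomatization (Theorem 14), and it is EXPTIME-complete (Theorem 17).

| Admissible semiring | Examples | Complete rules | Complexity |
|---|---|---|---|
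| Boolean | $\mathbb B$ | a finite system [9] | PSPACE-complete [2, 9] |
| additively cancellative | $\mathbb N$, $\mathbb R_{\ge0}$ | balance and symmetry ($\star$) | in PSPACE ($\star$) |
| all others | tropical, Viterbi | balance; no finite system ($\star$) | EXPTIME-complete ($\star$) |

*Table 1. Implication for INDs and disjoint IAs. The balance rule is defined in Section 3.2. Entries with ($\star$) are proved here.*

For *conditional* independence, it has long been known that the valid rules depend on the calculus; see [16] and the discussion in [7]. Our results need no conditioning.

We borrow several techniques. The blank value, and the use of closed sets to exclude finite axiomatizations, come from [2]. The balance rule is analogous to the cancellation conditions of comparative probability [13, 15]. Section 4.1 uses Möbius coordinates, a standard tool for marginal independence [4]. The main new steps are the realization of arbitrary linear solutions over semirings without additive cancellativity (Lemma 7) and the simulation of linear inequalities by atoms (Lemmas 11 and 12).

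## 2 Preliminaries

This section fixes the semirings and the atoms. The terminology follows [11].

### 2.1 Semirings

**Definition 1.** A commutative semiring $(K,+,\times,0,1)$ with $0\ne1$, together with a total order $\le$, is *admissible* if the following hold.

1. $K$ is positive: $k+h=0$ implies $k=h=0$, and $kh=0$ implies $k=0$ or $h=0$.
2. $K$ is multiplicatively cancellative: $hk=hk'$ and $h\neq0$ imply $k=k'$.
3. The least element is $0$, and $k\le k'$ implies $k+h\le k'+h$ and $kh\le k'h$.

We call $K$ *additively cancellative* if $k+h=k+h'$ implies $h=h'$. An admissible semiring is *of tropical type* if it is neither additively cancellative nor isomorphic to the Boolean semiring $\mathbb B$.

**Example 1.** The following semirings are of tropical type.

- The Viterbi semiring $\mathbb V=([0,1],\max,\times,0,1)$, with the usual order.
- The tropical semiring $(\mathbb R\cup\{\infty\},\min,+,\infty,0)$, with the reversed order.
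- The semiring $\mathbb W$ obtained by adjoining a zero to $\mathbb N_{>0}\times\mathbb Z$. It has the lexicographic order and the operations
$$(a,i)+(b,j)=(a+b,\max(i,j)),\qquad (a,i)(b,j)=(ab,i+j).$$

In $\mathbb W$, the equation $k+h=k$ forces $h=0$, and $k\le k'$ need not mean that $k'=k+h$ for some $h$. Thus tropical type requires neither idempotence, nor absorption, nor the natural order.

### 2.2 $K$-Teams and Dependencies

Let $D$ be a finite set of variables and $A$ a finite set of values. A *$K$-team* is a function $\mathbb X\colon A^D\to K$. The *marginal* $|\mathbb X_{\bar x=\bar a}|$ is the sum of the weights of the assignments that send $\bar x$ to $\bar a$. The total weight is $|\mathbb X|$.

An *IND* is an expression $\bar x\le\bar y$, where $\bar x$ and $\bar y$ are repetition-free tuples of equal length. An *IA* is an expression $\bar x\perp\bar y$, where $\bar x\bar y$ is repetition-free. Their *arities* are $|\bar x|$ and $|\bar x\bar y|$, respectively. Until Section 7, "atom" means an IND or an IA in this sense. Satisfaction is defined as follows:

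- $\mathbb X\models\bar x\le\bar y$ iff $|\mathbb X_{\bar x=\bar a}|\le|\mathbb X_{\bar y=\bar a}|$ for all $\bar a$;
- $\mathbb X\models\bar x\perp\bar y$ iff $|\mathbb X_{\bar x\bar y=\bar a\bar b}|\times|\mathbb X|=|\mathbb X_{\bar x=\bar a}|\times|\mathbb X_{\bar y=\bar b}|$ for all $\bar a,\bar b$.

Summing over values shows that a satisfied IND stays satisfied when the same positions are deleted on both sides. Likewise, a satisfied IA stays satisfied when variables are deleted.

## 3 Implication Problems and Axioms

We first separate three semirings. We then introduce a rule that is sound over all admissible semirings.

### 3.1 Implication Problems

For a finite set $\Sigma\cup\{\tau\}$ of atoms, $\Sigma\models_K\tau$ means that every $K$-team satisfying $\Sigma$ satisfies $\tau$. The choice of $D$ is immaterial, since unused variables can be summed out or added as constants.

**Lemma 1.** *Every admissible $K$ embeds in an admissible semifield $F$ with ${\models_K}={\models_F}$. The semifield $F$ is additively cancellative iff $K$ is. If $K\not\cong\mathbb B$, then $F$ has an element $g$ with $0<g<1$.*

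*Proof.* Let $F$ be the semifield of fractions of $K$ (cf. [7]). Multiplication by a nonzero element of $K$ is monotone and injective, so it preserves and reflects the total order. Hence we may define $a/b\le c/d$ iff $ad\le cb$. Admissibility of $F$ and the claim about cancellativity follow by clearing denominators.

Multiplying all weights of a team by a nonzero constant does not affect any atom, so ${\models_K}={\models_F}$. Finally, if $K=\{0,1\}$, then positivity gives $K\cong\mathbb B$. Otherwise take $k\notin\{0,1\}$ and let $g=\min(k,k^{-1})$. ∎

By [11, Proposition 1], $\{\bar x\le\bar y\}\models_K\bar y\le\bar x$ whenever $K$ is admissible and additively cancellative. We write $\Sigma^{\rm sym}$ for $\Sigma$ together with the converses of its INDs.

**Proposition 2.** *The relations $\models_{\mathbb B}$, $\models_{\mathbb R_{\ge0}}$ and $\models_{\mathbb V}$ are pairwise distinct.*

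*Proof.* Symmetry of INDs holds over $\mathbb R_{\ge0}$. Over $\mathbb B$ and $\mathbb V$ it fails in the team with the two rows $xy=00$ and $xy=01$, both of weight $1$.

Over $\mathbb B$ we have $\{x\le u,\ u\perp y\}\models xy\le uy$. Indeed, if $xy$ takes the value $ab$, then $u$ takes $a$ and $y$ takes $b$, so $uy$ takes $ab$. Now give the row $xyu=aab$ the weight $2^{-a-b}$, for $a,b\in\{0,1\}$. Over both $\mathbb V$ and $\mathbb R_{\ge0}$, this team satisfies the premises and violates the conclusion at the value $11$. ∎

### 3.2 Sound Axioms

Let $*\notin A$ be a *blank*, and put $A_*=A\cup\{*\}$. A *pattern* is a map $\pi\colon D\to A_*$. We use the following notation.

- $|\pi|$ is the number of non-blank entries of $\pi$.
- $\pi'\subseteq\pi$ means that $\pi'$ arises from $\pi$ by blanking some entries.
- $\varnothing$ is the all-blank pattern.
- For a tuple $\bar a$ over $A_*$, the pattern $[\bar x\mapsto\bar a]$ sends $\bar x$ to $\bar a$ and is blank elsewhere.

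We form integer linear combinations of patterns, with $\varnothing$ identified with $0$.

**Definition 2.** The *instances* over $A$ of $\bar x\le\bar y$ and of $\bar x\perp\bar y$ are, respectively, the combinations
$$[\bar y\mapsto\bar a]-[\bar x\mapsto\bar a]\qquad\text{and}\qquad \pm\big([\bar x\bar y\mapsto\bar a\bar b]-[\bar x\mapsto\bar a]-[\bar y\mapsto\bar b]\big),$$
where $\bar a,\bar b$ are tuples over $A_*$. An instance of an atom of arity $m$ is *generic* if its value tuple, $\bar a$ or $\bar a\bar b$, is $(1,\dots,m)$.

Let $\tau$ have arity $m$. We say that $\Sigma$ *balances* $\tau$ if each generic instance of $\tau$ has a positive integer multiple that is a sum of instances over $\{1,\dots,m\}$ of atoms of $\Sigma$. The sum may be empty and may contain repetitions. The *balance rule* infers $\tau$ from any $\Sigma$ that balances it.

**Example 2.** The set $\{xy\perp z,\ xyz\le uvw,\ u\perp vw,\ u\le z\}$ balances $xy\le wv$. The generic instance $[wv\mapsto12]-[xy\mapsto12]$ is the sum of
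$$\begin{aligned}
&[xyz\mapsto121]-[xy\mapsto12]-[z\mapsto1], &&[uvw\mapsto121]-[xyz\mapsto121],\\
&[u\mapsto1]+[vw\mapsto21]-[uvw\mapsto121], &&[z\mapsto1]-[u\mapsto1].
\end{aligned}$$

Semantically, the rule multiplies inequalities between marginals and cancels common factors. Some of these factors may be zero, so soundness needs an argument.

**Proposition 3.** *If $\Sigma$ balances $\tau$, then $\Sigma\models_K\tau$ for every admissible $K$.*

*Proof.* Every $\mathbb B$-team is a $\mathbb V$-team with the same marginals. By Lemma 1, we may therefore assume that $K$ is a semifield other than $\mathbb B$. Let $\mathbb X\models\Sigma$ have values in $A$. A team of total weight $0$ satisfies every atom, so we may scale to $|\mathbb X|=1$.

Let $P(\pi)$ be the total weight of the assignments that agree with the non-blank entries of $\pi$. Then $P(\pi)\le P(\varnothing)=1$. The INDs and IAs of $\Sigma$ give, for all tuples over $A_*$,
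$$P[\bar x\mapsto\bar a]\le P[\bar y\mapsto\bar a]\qquad\text{and}\qquad P[\bar x\bar y\mapsto\bar a\bar b]=P[\bar x\mapsto\bar a]\,P[\bar y\mapsto\bar b],\tag{1}$$
respectively.

We now remove the zeros. By Lemma 1, there is $\eta\ne0$ such that $\eta<P(\pi)^2$ whenever $P(\pi)\ne0$. In particular, $\eta<1$. Define
$$Q(\pi)=\max_{\pi'\subseteq\pi}P(\pi')\,\eta^{|\pi|-|\pi'|}.$$
The term $\pi'=\varnothing$ shows that $Q(\pi)\neq0$. Every term with $\pi'\ne\pi$ is at most $\eta$, so
$$Q(\pi)=P(\pi)\ \text{ if }P(\pi)\ne0,\qquad Q(\pi)\le\eta\ \text{ otherwise.}\tag{2}$$
The function $Q$ also satisfies (1) for the atoms of $\Sigma$. For an IND, compare the two maxima term by term. For an IA, the terms for $[\bar x\bar y\mapsto\bar a\bar b]$ are exactly the products of a term for $[\bar x\mapsto\bar a]$ and a term for $[\bar y\mapsto\bar b]$.

Extend $Q$ to a homomorphism from integer combinations of patterns to the ordered multiplicative group $K\setminus\{0\}$. Then $Q\ge1$ on all instances of atoms of $\Sigma$. Let $e$ be an instance of $\tau$ whose value tuple $(a_1,\dots,a_m)$ has no blanks. Substitute $a_i$ for $i$ in the identity that witnesses balance. This writes some $Ne$, $N\ge1$, as a sum of instances of atoms of $\Sigma$. Hence $Q(e)^N\ge1$, and so $Q(e)\ge1$. Thus $Q$ satisfies (1) for $\tau$ at all blank-free tuples.

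It remains to return to $P$. Suppose that $\tau$ is $\bar x\le\bar y$. By (2), a strict inequality $P[\bar x\mapsto\bar a]>P[\bar y\mapsto\bar a]$ would also hold for $Q$, which is impossible.

Suppose that $\tau$ is $\bar x\perp\bar y$. If $P[\bar x\mapsto\bar a]$ or $P[\bar y\mapsto\bar b]$ is zero, then so is $P[\bar x\bar y\mapsto\bar a\bar b]$. Otherwise
$$Q[\bar x\bar y\mapsto\bar a\bar b]=P[\bar x\mapsto\bar a]\,P[\bar y\mapsto\bar b]>\eta,$$
and by (2) the left-hand side equals $P[\bar x\bar y\mapsto\bar a\bar b]$. Hence $\mathbb X\models\tau$. ∎

## 4 Complete Axiomatizations

The completeness proofs first find an integer-valued counterexample and then turn it into a team.

**Definition 3.** A *potential* over a finite set $A$ is a map $f$ from patterns to $\mathbb Z$ with $f(\varnothing)=0$, extended linearly. It *satisfies* an atom if it is nonnegative on all instances of that atom over $A$.

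Thus $f$ satisfies $\bar x\le\bar y$ iff always $f[\bar x\mapsto\bar a]\le f[\bar y\mapsto\bar a]$. It satisfies $\bar x\perp\bar y$ iff always $f[\bar x\bar y\mapsto\bar a\bar b]=f[\bar x\mapsto\bar a]+f[\bar y\mapsto\bar b]$. Unlike the marginals of a team, the values of a potential obey no summation law.

**Lemma 4.** *If $\Sigma$ does not balance $\tau$, then some potential satisfies $\Sigma$ but not $\tau$.*

*Proof.* Let $m$ be the arity of $\tau$. Some generic instance $e$ of $\tau$ lies outside the rational cone generated by the finitely many instances of $\Sigma$ over $\{1,\dots,m\}$. By Farkas' lemma, some rational linear functional is nonnegative on this cone and negative on $e$. Clear its denominators. ∎

### 4.1 Semirings with additive cancellativity

**Lemma 5.** *For every potential $f$ there is a $\mathbb Q_{\ge0}$-team $\mathbb X$ such that, for every atom $\sigma$, we have $\mathbb X\models\sigma$ iff $f$ satisfies $\{\sigma\}^{\rm sym}$.*

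*Proof.* We use $A_*$ as the set of values, so that assignments are patterns. For a rational $\theta>0$, put
$$\mu(\pi)=\theta^{|\pi|}2^{f(\pi)},\qquad \mathbb X(\pi)=\sum_{\pi'\supseteq\pi}(-1)^{|\pi'|-|\pi|}\mu(\pi').$$
For small $\theta$ the term $\pi'=\pi$ dominates, so all weights are positive. The intervals of $\subseteq$ are Boolean lattices, so Möbius inversion gives $\sum_{\pi'\supseteq\pi}\mathbb X(\pi')=\mu(\pi)$. Hence $|\mathbb X|=1$, and $|\mathbb X_{\bar x=\bar a}|=\mu[\bar x\mapsto\bar a]$ for blank-free $\bar a$.

If $\mathbb X\models\sigma$, then $\mathbb X$ satisfies $\{\sigma\}^{\rm sym}$ and all its restrictions to subtuples. The formula for blank-free marginals then shows that $f$ satisfies $\{\sigma\}^{\rm sym}$.

Conversely, inclusion–exclusion gives, for arbitrary $\bar a$,
$$|\mathbb X_{\bar x=\bar a}|=\sum_{\bar c}(-1)^{d(\bar c)}\mu[\bar x\mapsto\bar c].$$
Here $\bar c$ ranges over the tuples obtained by filling some blanks of $\bar a$ with elements of $A$, and $d(\bar c)$ counts the filled blanks. If $f$ satisfies an IND and its converse, the sums for the two sides agree term by term. If $f$ satisfies $\bar x\perp\bar y$, the sum for $\bar x\bar y$ factors into the sums for $\bar x$ and for $\bar y$. ∎

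**Theorem 6.** *Let $K$ be admissible and additively cancellative. Then $\Sigma\models_K\tau$ iff $\Sigma^{\rm sym}$ balances $\tau$.*

*Proof.* Soundness follows from symmetry and Proposition 3. For completeness, assume that $K$ is a semifield. Cancellativity gives $0<1<1+1<\cdots$, so $\mathbb Q_{\ge0}$ embeds in $K$ as an ordered semiring. Apply Lemma 4 to $\Sigma^{\rm sym}$, and then apply Lemma 5. ∎

### 4.2 Semirings without additive cancellativity

Here a single failure of additive cancellation suffices to realize every potential.

**Lemma 7.** *Let $K$ be of tropical type. For every potential $f$ there is a $K$-team that satisfies exactly the same atoms as $f$.*

*Proof.* By scaling, we may assume that $K$ is a semifield. Choose $k$ and $h<h'$ with $k+h=k+h'$. We may assume $h\neq0$. Otherwise replace $h$ by $gh'$, where $0<g<1$, and note that $k\le k+gh'\le k+h'=k$. Division by $h$ now gives elements $k_0$ and $\lambda>1$ with
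$$k_0+1=k_0+\lambda.$$

Let $J=2\max_\pi|f(\pi)|$ and $\kappa=1+\sum_{j=-J}^{J}k_0\lambda^j$. For $i\ge1$ and $|j|\le J$, the expansion of $\kappa^i$ contains the summand $k_0\lambda^j$. Since $k_0\lambda^j+\lambda^j=k_0\lambda^j+\lambda^{j+1}$, we get $\kappa^i+\lambda^j=\kappa^i+\lambda^{j+1}$. Consequently,
$$\kappa^i+\lambda^j=\kappa^i+1\qquad(i\ge1,\ |j|\le J).\tag{3}$$

Use $A_*$ as the set of values. Let $z(\cdot)$ count the blanks in a pattern or tuple, and define
$$\mathbb X(\pi)=\kappa^{z(\pi)}\lambda^{f(\pi)}.$$
We compute the marginal at $\bar x=\bar a$. Put $\pi_0=[\bar x\mapsto\bar a]$. Every other $\pi$ with $\pi(\bar x)=\bar a$ has fewer blanks than $\pi_0$. So (3) yields
$$\mathbb X(\pi_0)+\mathbb X(\pi)=\kappa^{z(\pi)}\lambda^{f(\pi_0)}\big(\kappa^{z(\pi_0)-z(\pi)}+\lambda^{f(\pi)-f(\pi_0)}\big)=\mathbb X(\pi_0)+\kappa^{z(\pi)}\lambda^{f(\pi_0)}.$$
In the sum defining the marginal, we can therefore replace each exponent $f(\pi)$ by $f(\pi_0)$, one summand at a time. With $\nu=\kappa+\sum_{a\in A}1$, this gives
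$$|\mathbb X_{\bar x=\bar a}|=\lambda^{f[\bar x\mapsto\bar a]}\,\kappa^{z(\bar a)}\,\nu^{|D|-|\bar x|},\qquad |\mathbb X|=\nu^{|D|}.$$
In the satisfaction condition of an IND or an IA, both sides contain the same powers of $\kappa$ and $\nu$. These cancel, and $\lambda^i\le\lambda^j$ holds iff $i\le j$. ∎

**Theorem 8.** *For $K$ of tropical type, the following are equivalent.*

1. *$\Sigma\models_K\tau$.*
2. *Every potential that satisfies $\Sigma$ satisfies $\tau$.*
3. *$\Sigma$ balances $\tau$.*

*Proof.* Lemma 7 gives 1⇒2, Lemma 4 gives 2⇒3, and Proposition 3 gives 3⇒1. ∎

**Theorem 9.** *For INDs and disjoint IAs, the admissible semirings give exactly three implication relations. They belong to $\mathbb B$, to the additively cancellative semirings, and to the semirings of tropical type. The third relation is contained in the other two.*

*Proof.* Theorems 6 and 8 leave at most three relations. Proposition 2 shows that they differ. The containments follow from Theorem 8 and Proposition 3. ∎

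The constructions also give Armstrong relations.

**Corollary 10.** *Let $K\not\cong\mathbb B$ be admissible, and let $\Sigma$ be a set of atoms over $D$. Some $K$-team satisfies exactly those atoms over $D$ that $\Sigma$ implies.*

*Proof.* If $K$ is additively cancellative, replace $\Sigma$ by $\Sigma^{\rm sym}$. For each non-implied $\tau$, Lemma 4 gives a potential $f_\tau$ that satisfies $\Sigma$ but not $\tau$. Make their value sets $A_\tau$ disjoint. Put $f(\pi)=\sum_\tau f_\tau(\pi_\tau)$, where $\pi_\tau$ blanks all values outside $A_\tau$. Then $f$ satisfies $\Sigma$ and none of these $\tau$. Apply Lemma 5 or Lemma 7 and clear denominators. ∎

## 5 Non-existence of Finite Axiomatizations

In this section $K$ is of tropical type. An axiomatization is *$\ell$-ary* if each of its rules $\Lambda\vdash\sigma$ has $|\Lambda|\le\ell$. It is sound if $\Lambda\models_K\sigma$ for each rule. As in [11], a finite axiomatization is $\ell$-ary for some $\ell$. We begin with two constructions that are used again in Section 6.

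Let $\bar x_0,\dots,\bar x_k,\bar y_0,\dots,\bar y_k$ be repetition-free tuples of a common length $d$. Different tuples may overlap or coincide. Let $\rho$ be a permutation of $(k+1)d$ positions. Consider the following condition $E$ on a potential $f$, with all tuples ranging over $A_*$:
$$\sum_{i=0}^kf[\bar x_i\mapsto\bar a_i]\le\sum_{i=0}^kf[\bar y_i\mapsto\bar b_i]\quad\text{whenever }\ \bar b_0\cdots\bar b_k=\rho(\bar a_0\cdots\bar a_k).$$
Take fresh variables $\bar u=\bar u_0\cdots\bar u_k$ and $\bar v=\bar v_0\cdots\bar v_k$, where each part has length $d$. The *encoding* of $E$ consists of the atoms
$$\rho(\bar u)\le\bar v,\qquad \bar x_i\le\bar u_i,\quad \bar v_i\le\bar y_i\quad(0\le i\le k),$$
$$\bar u_0\cdots\bar u_{i-1}\perp\bar u_i,\quad \bar v_0\cdots\bar v_{i-1}\perp\bar v_i\quad(1\le i\le k).$$
Different encodings always use different fresh variables.

**Lemma 11.** *A potential that satisfies the encoding of $E$ satisfies $E$. A potential on the old variables that satisfies $E$ extends to one that satisfies the encoding.*

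*Proof.* The encoding gives
$$\sum_if[\bar x_i\mapsto\bar a_i]\le f[\bar u\mapsto\bar a_0\cdots\bar a_k]\le f[\bar v\mapsto\bar b_0\cdots\bar b_k]\le\sum_if[\bar y_i\mapsto\bar b_i].$$
Conversely, let $D$ be the set of old variables and put
$$f'(\pi)=f(\pi{\restriction}D)+\sum_if[\bar x_i\mapsto\pi(\bar u_i)]+\sum_if[\bar y_i\mapsto\pi(\bar v_i)].$$
This potential satisfies the IAs. It satisfies $\bar x_i\le\bar u_i$ and $\bar v_i\le\bar y_i$ with equality. For $f'$, the atom $\rho(\bar u)\le\bar v$ is precisely the condition $E$. ∎

We need two conditions of this form. In both, every tuple is cut into three *blocks* of equal length, and $\alpha_i,\beta_i,\gamma_i$ range over the value tuples of a block.

**Split**$(\bar s;\bar p,\bar q)$ is the condition
$$f[\bar s\mapsto\alpha_0\beta_0\gamma_0]+f[\bar s\mapsto\alpha_1\beta_1\gamma_1]\le f[\bar p\mapsto\alpha_1\beta_0\gamma_0]+f[\bar q\mapsto\alpha_0\beta_1\gamma_1].$$

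**Join**$(\bar p_0,\dots,\bar p_k;\bar t)$, for $0\le k\le2$, is the condition
$$\sum_{i=0}^kf[\bar p_i\mapsto\alpha_i\beta_i\gamma_{i+1}]\le\sum_{i=0}^kf[\bar t\mapsto\alpha_i\beta_i\gamma_i],\qquad\text{where }\gamma_{k+1}=\gamma_0.$$

Taking all the triples equal to one tuple $\bar a$ gives, respectively,
$$2f[\bar s\mapsto\bar a]\le f[\bar p\mapsto\bar a]+f[\bar q\mapsto\bar a],\qquad \sum_{i=0}^kf[\bar p_i\mapsto\bar a]\le(k+1)f[\bar t\mapsto\bar a].\tag{4}$$
Without the exchange of blocks, blanking all but one triple would give much stronger termwise inequalities. The next lemma shows that the exchange prevents this. It matters that Split and Join exchange different blocks.

Let $B$ be the set of value tuples of a block. Fix a subset $B_0\subseteq B$ that contains the all-blank tuple $o$. A triple $(\alpha,\beta,\gamma)$ is *good* if $\alpha=\beta=\gamma\in B_0$. Fix an integer $M\ge1$. A *score* is a map $\phi\colon B_0\to\{-M,\dots,M\}$ with $\phi(o)=0$. Define three functions on $B^3$:

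| $(\alpha,\beta,\gamma)$ | $S$ | $\hat\phi$ | $T$ |
|---|---|---|---|
| $(o,o,o)$ | $0$ | $0$ | $0$ |
| good, $\alpha\ne o$ | $1$ | $\phi(\alpha)$ | $0$ |
| not good, $\alpha\ne\beta$ | $-9M$ | $3M$ | $9M$ |
| not good, $\alpha=\beta$ | $-9M$ | $-3M$ | $9M$ |

**Lemma 12.**

1. *Let $\phi,\psi$ be scores with $\phi+\psi\ge2$ on $B_0\setminus\{o\}$. Then the Split inequality holds when $f$ is given on $\bar s,\bar p,\bar q$ by $S,\hat\phi,\hat\psi$.*
2. *Let $k\le2$, and let $\phi_0,\dots,\phi_k$ be scores with $\sum_i\phi_i\le0$. Then the Join inequality holds when $f$ is given on $\bar p_i$ by $\hat\phi_i$ and on $\bar t$ by $T$.*

*Proof.* For item 1, suppose first that a triple on the left is not good. Then the left side is at most $1-9M$, and the right side is at least $-6M$. Now let both triples be good. If $\alpha_0\ne\alpha_1$, the left side is at most $2$ and the right side is $6M$. If $\alpha_0=\alpha_1$, the inequality is $0\le0$ or the hypothesis.

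For item 2, suppose first that a triple on the right is not good. Then the right side is at least $9M$, and the left side is at most $9M$. Now let all these triples be good. Each triple on the left then has equal first and second blocks, so it contributes at most $M$. If the $\alpha_i$ are not all equal, some triple on the left contributes $-3M$. The left side is then negative, while the right side is $0$. If the $\alpha_i$ are all equal, the inequality is the hypothesis. ∎

We shall specify potentials tuple by tuple. Suppose that $D$ is partitioned into tuples $\bar z$, and that each has a function $g_{\bar z}$ vanishing at the all-blank value. Then $f(\pi)=\sum_{\bar z}g_{\bar z}(\pi(\bar z))$ is a potential with $f[\bar z\mapsto\bar a]=g_{\bar z}(\bar a)$.

Now let $\bar s,\bar t$ and $\bar p_i,\bar q_i$ $(i\in\mathbb Z)$ be disjoint tuples of three variables each. Let $\Sigma_i$ consist of the encodings of
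$$\mathrm{Split}(\bar s;\bar p_i,\bar q_i)\qquad\text{and}\qquad\mathrm{Join}(\bar q_i,\bar p_{i+1};\bar t).$$
For finite $J\subseteq\mathbb Z$, put $\Sigma_J=\bigcup_{i\in J}\Sigma_i$.

The *boxes* of $\Sigma_J$ are the tuples $\bar s,\bar t,\bar p_i,\bar q_i$ that occur in it, together with the tuples $\bar u$ and $\bar v$ of each of its encodings. Every IA of $\Sigma_J$, and each side of every IND, lies within one box. For each IND, draw an arc from the box of its left side to the box of its right side. Call an atom *trivial* if it has the form $\bar x\le\bar x$ or is an IA with an empty side.

**Lemma 13.** *Let $J\subseteq\mathbb Z$ be finite.*

1. *$\Sigma_J\not\models_K\bar s\le\bar t$.*
2. *A nontrivial IA implied by $\Sigma_J$ lies within one box. If a nontrivial IND $\bar x\le\bar y$ is implied by $\Sigma_J$, then $\bar x$ and $\bar y$ each lie within a box, and a directed path of length at least $0$ leads from the first box to the second.*

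*Proof.* We use Theorem 8. For item 1, take $A=\{1\}$ and $B=B_0=\{*,1\}$. Let $\phi_i(1)=-2i$ and $\psi_i(1)=2i+2$, and choose $M$ large enough for the indices that occur. Then $\phi_i(1)+\psi_i(1)=2$ and $\psi_i+\phi_{i+1}=0$. Define $f$ on $\bar s,\bar p_i,\bar q_i,\bar t$ by $S,\hat\phi_i,\hat\psi_i,T$. By Lemmas 11 and 12, it extends to a potential satisfying $\Sigma_J$. However, $S(1,1,1)=1>0=T(1,1,1)$.

For item 2, consider a generic instance of the nontrivial atom. The patterns in it are nonempty and distinct. Suppose that the non-blank variables of one such pattern $\pi$ do not lie within a box. Then $\pi$ occurs in no instance of $\Sigma_J$. The potential with a suitable value $\pm1$ at $\pi$ and $0$ elsewhere satisfies $\Sigma_J$ and violates the atom.

Finally, suppose that there is no path as required. Let $f(\pi)$ count the non-blank variables of $\pi$ in boxes reachable from the box of $\bar x$. This potential satisfies $\Sigma_J$ and violates $\bar x\le\bar y$. ∎

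**Theorem 14.** *Let $K$ be of tropical type. For every $\ell$, the implication problem for INDs and disjoint IAs over $K$ has no sound and complete $\ell$-ary axiomatization.*

*Proof.* No arc enters $\bar s$ or leaves $\bar t$. The other boxes on a directed path have indices that differ by at most one. By Lemma 13, only finitely many nontrivial atoms, up to a shift of indices, are implied by any of the sets $\Sigma_J$. Shifts preserve implication. Hence there is $b\ge1$ with the following property:

> (†) Every nontrivial atom implied by some $\Sigma_J$ is implied by $\Sigma_{J'}$ for an interval $J'$ of $b$ integers.

Assume $\ell\ge1$ and choose $N>\ell b$. Reduce all indices modulo $N$, and write $\Sigma^N_J$, for $J\subseteq\mathbb Z_N$, for the resulting sets. Put $\Sigma=\Sigma^N_{\mathbb Z_N}$. For a potential satisfying $\Sigma$, summing (4) around the cycle gives $2Nf[\bar s\mapsto\bar a]\le2Nf[\bar t\mapsto\bar a]$. Thus $\Sigma\models_K\bar s\le\bar t$.

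Let $\Gamma$ be the set of all atoms implied by $\Sigma^N_J$ for some proper subset $J$ of $\mathbb Z_N$. Then $\Sigma\subseteq\Gamma$. For an interval $J$ of fewer than $N$ integers, reduction modulo $N$ is injective on the variables of $\Sigma_J$. Moreover, every proper subset of $\mathbb Z_N$ lies in the image of such an interval. Lemma 13(1) therefore shows that $\bar s\le\bar t$ is not in $\Gamma$.

By Lemma 13(2), a nontrivial consequence of $\Sigma_J$ uses only variables of $\Sigma_J$. We can therefore lift a nontrivial member of $\Gamma$ to integer indices, apply (†), and reduce again. So each member of $\Gamma$ follows from some $\Sigma_J^N$ with $|J|\le b$. Any $\ell$ members follow from some $\Sigma^N_J$ with $|J|\le\ell b<N$.

Hence $\Gamma$ is closed under every sound rule with at most $\ell$ premises. Such rules cannot derive $\bar s\le\bar t$ from $\Sigma$. ∎

## 6 Complexity Results

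The characterizations of Section 4 give the upper bounds. The semiring is fixed, and the input is $\Sigma\cup\{\tau\}$.

**Proposition 15.** *Over a semiring of tropical type, implication is in EXPTIME. Over an admissible additively cancellative semiring, it is in PSPACE. In both cases it is in P for atoms of bounded arity.*

*Proof.* If all arities are at most $r$, the definition of balance involves at most $2|\Sigma|(r+1)^r$ instances of atoms of $\Sigma$. Each contains at most three patterns. Balance is thus decided by at most two rational linear feasibility problems of size polynomial in this number. These are solvable in time polynomial in their size [12].

The instances of $\Sigma^{\rm sym}$ are closed under negation. In the additively cancellative case, balance is therefore membership in a rational linear span, which is tested by comparing two ranks. The matrices have exponential size, and each entry is computable in polynomial time. Rational matrix rank is in uniform $\mathrm{NC}^2$ [14], hence computable in space polylogarithmic in the size of the matrix. Recomputing entries on demand gives a polynomial space algorithm. ∎

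For the lower bound we use a succinct form of Horn derivability. For $C\in\{0,1\}^n$, $I\subseteq\{1,\dots,n\}$ and $w\in\{0,1\}^I$, let $C[w]$ be the word $C$ overwritten by $w$.

A *program* is a finite set of clauses $w_0\leftarrow w_1,\dots,w_k$ with $0\le k\le2$. The words in a clause have a common domain $I$, and $w_1,\dots,w_k$ are lexicographically smaller than $w_0$. The *derivable* words form the least set that, for each clause and each $C$, contains $C[w_0]$ whenever it contains $C[w_1],\dots,C[w_k]$.

**Lemma 16.** *Deciding whether a given word $C_0$ is derivable by a given program is EXPTIME-hard.*

*Proof.* Alternating polynomial space equals EXPTIME [3]. Take an alternating polynomial space machine in which every non-halting configuration has two successors. A word encodes a binary counter, followed by the state, the head position and the tape. The counter has polynomially many bits, enough to hold the number of configurations.

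Fix a state, a head position, a scanned symbol and a counter suffix $10^j$. These determine a word $w_0$ on the corresponding bits. The two transitions determine words $w_1,w_2$ on the same bits, with counter suffix $01^j$. For a universal state, add $w_0\leftarrow w_1,w_2$. For an existential state, add $w_0\leftarrow w_1$ and $w_0\leftarrow w_2$. For an accepting state, add a clause without premises that tests only the state bits.

A configuration with counter value $c$ is derivable iff it has an accepting computation tree of depth at most $c$. Let $C_0$ be the initial configuration with the largest counter value. ∎

**Theorem 17.** *Over every semiring of tropical type, the implication problem for INDs and disjoint IAs is EXPTIME-complete.*

*Proof.* Membership is Proposition 15. For hardness, let a program and a word $C_0\in\{0,1\}^n$ be given.

*Construction.* For each $z\in\{s,p,q,t\}$, let $\bar z$ list new variables $z_{j,i,b}$ in lexicographic order of their indices, where $1\le j\le3$, $1\le i\le n$ and $b\in\{0,1\}$. The index $j$ names the block. For $w\in\{0,1\}^I$, let $\bar z^w$ be the subtuple of those $z_{j,i,b}$ with $i\notin I$ or $b=w(i)$.

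Let $\Sigma$ consist of:

- (a) $\bar s^w\le\bar s^{w'}$ and $\bar t^w\le\bar t^{w'}$, for all $i$ and all $w,w'\in\{0,1\}^{\{i\}}$;
- (b) the encoding of $\mathrm{Split}(\bar s;\bar p,\bar q)$;
- (c) for each clause, the encoding of $\mathrm{Join}(\bar q^{w_0},\bar p^{w_1},\dots,\bar p^{w_k};\bar t^{w_0})$;
- (d) the encoding of $\mathrm{Join}(\bar p^{C_0};\bar t^{C_0})$.

Let $\tau$ be $\bar s^{C_0}\le\bar t^{C_0}$. The construction takes polynomial time. Using Theorem 8, we show that $\Sigma\models_K\tau$ iff $C_0$ is derivable.

*Suppose that $C_0$ is derivable.* Let $f$ satisfy $\Sigma$, and fix $\bar a\in A_*^{3n}$. Write $f_z(C)=f[\bar z^C\mapsto\bar a]$. For each $C$ and $I$, inserting blanks into $\bar a$ gives a tuple $\bar a'$ such that
$$[\bar z^w\mapsto\bar a']=[\bar z^{C[w]}\mapsto\bar a]\qquad\text{for all }z\text{ and all }w\in\{0,1\}^I.$$
By (a), changing one bit of $C$ changes neither $f_s(C)$ nor $f_t(C)$. Hence these are constants $c_s$ and $c_t$. By (4), items (b)–(d) give
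$$2c_s\le f_p(C)+f_q(C),\qquad f_q(C[w_0])+\sum_{i=1}^kf_p(C[w_i])\le(k+1)c_t,\qquad f_p(C_0)\le c_t.$$
The first two inequalities imply
$$f_p(C[w_0])-c_t\ \ge\ 2(c_s-c_t)+\sum_{i=1}^k\big(f_p(C[w_i])-c_t\big).$$
If $c_s>c_t$, induction on derivations gives $f_p(C)>c_t$ for every derivable $C$. This contradicts $f_p(C_0)\le c_t$. So $c_s\le c_t$ for every $\bar a$, and $f$ satisfies $\tau$.

*Suppose that $C_0$ is not derivable.* Let $\#C$ be the number with binary expansion $C$, and let $L=2\cdot3^{\#C_0}$. Define
$$\phi(C)=\begin{cases}2\cdot3^{\#C}&\text{if $C$ is derivable,}\\ 2\cdot3^{\#C}-L&\text{otherwise,}\end{cases}\qquad \psi(C)=2-\phi(C).$$
Then $\phi(C_0)=0$. We claim that, for every clause and every $C$,
$$\psi(C[w_0])+\sum_{i=1}^k\phi(C[w_i])\le0.\tag{5}$$
Put $h=\#C[w_0]$ and first ignore the terms $L$. For $k=0$, (5) reads $2\le2\cdot3^h$. For $k\ge1$, we have $0\le\#C[w_i]\le h-1$, and (5) follows from $2+4\cdot3^{h-1}\le2\cdot3^h$. A term $+L$ occurs only if $C[w_0]$ is not derivable. In that case some premise is not derivable and contributes $-L$. This proves (5).

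Take $A=\{1\}$. For a block of $\bar z^w$, let $B_0$ consist of the all-blank tuple and the tuples that have exactly one non-blank entry for each $i\in\{1,\dots,n\}$. This set depends only on the domain of $w$. For a block of the full tuple $\bar z$, the elements of $B_0\setminus\{o\}$ correspond to the words $C$: the non-blank entries are at the positions $(i,C(i))$. So $\phi$ and $\psi$, extended by $0$ at $o$, are scores for a large enough $M$. Define $f$ on $\bar s,\bar p,\bar q,\bar t$ by $S,\hat\phi,\hat\psi,T$.

Inserting blanks maps the block values of $\bar z^w$ injectively to those of $\bar z$. This map preserves and reflects both membership in $B_0$ and being all-blank. Hence $f$ is given on $\bar s^w$ and $\bar t^w$ by the functions $S$ and $T$ for the shorter blocks. These depend only on the domain of $w$, so (a) holds. Likewise, $f$ is given on $\bar p^w$ and $\bar q^w$ by the functions in the table for the scores $C\mapsto\phi(C[w])$ and $C\mapsto\psi(C[w])$.

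Lemma 12 now gives the condition in (b) from $\phi+\psi=2$, those in (c) from (5), and the one in (d) from $\phi(C_0)=0$. By Lemma 11, $f$ extends to a potential satisfying $\Sigma$. It violates $\tau$, because
$$f[\bar s^{C_0}\mapsto1\cdots1]=1>0=f[\bar t^{C_0}\mapsto1\cdots1].\qquad ∎$$

## 7 Conclusion and Open Questions

For INDs and disjoint IAs, implication over an admissible semiring depends only on whether the semiring is Boolean and whether it is additively cancellative. The transfer from relations to idempotent semirings, which holds for the classes in [11], fails for this class over every admissible idempotent semiring other than $\mathbb B$.

In [11] the two sides of an IA may overlap, which expresses that the shared variables are constant. EXPTIME-hardness clearly carries over to this larger class. So does Theorem 14. The team that gives weight $1$ to all assignments into $\{0,1\}$ satisfies every IND and every disjoint IA, but no overlapping IA. Hence the set $\Gamma$ in the proof remains closed.

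The trichotomy does not carry over. The implication $\{x\perp x,\ x\le y\}\models y\perp y$ holds over $\mathbb W$, as one sees by comparing the first coordinates of the weights. It fails over $\mathbb V$ in the two-row team of Proposition 2.

We leave the following questions open.

1. How many implication relations arise when overlapping IAs are allowed?
2. What happens for partial orders, or without multiplicative cancellativity, as in the fuzzy semiring?
3. The proof of Theorem 14 uses atoms of arity at most six. What is the least arity that suffices?
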